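\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\J{{\bf J}}
\def\tH{\widetilde H}
\def\cQ{{\mathcal Q}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}

\title{Optimal Sampling and Sharp Error Bounds for Reconstructing
Sobolev Hamiltonians from Trajectory Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, the smallest worst-case $L^q$ error with
which a Hamiltonian in $W^{s,p}([0,1]^{2d})$, $s>1+2d/p$, can be recovered,
modulo an additive constant, from its vector field at $K$ deterministically
chosen states. The result covers all $1\le p,q\le\infty$, and it is unchanged
if the entire trajectory through each state is observed. Above an explicit
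smoothness threshold, these data give the same order of accuracy as values of
the Hamiltonian itself. Below the threshold a power of $K$ is lost, and at
the threshold we find the exact power of $\log K$ that is lost. The optimal
order is attained by a linear structure-preserving least squares method whose
states cluster along a tree. For $q\le p$, no method using quasi-uniform
states attains it. For $p=q=2$, randomizing the tree removes the threshold.
\end{abstract}

\begin{keywords}
data-driven discovery, Hamiltonian systems, structure-preserving method,
optimal recovery, lower bounds
\end{keywords}

\section{Introduction}\label{sec:intro}

Learning a Hamiltonian system from observed motion is an indirect
approximation problem: the data describe the gradient of the Hamiltonian $H$,
and no value of $H$ is ever measured. Wu, Qin, and Xiu \cite{WQX} proposed to
fit $K$ pairs of states and velocities by least squares in an
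$N$-dimensional space of gradients, so that the learned system is again
Hamiltonian. For i.i.d.\ states, they estimated the expected error in
$\nabla H$ and passed to $H$ by the Poincar\'e inequality. With $d$ degrees of
freedom and $H$ ranging over a ball of $W^{s,2}$, such an argument gives at
best the order $K^{-(s-1)/(2d)}$ of linear approximation of the gradient.
Errors of size $\tau$ in the velocities add a term of order $\sqrt N\tau$ to
their bound. In contrast, $K$ values of $H$ would give the order
$K^{-s/(2d)}$ \cite{NT,KS}. This leaves open whether the missing order is
lost in the proof, in the choice of states, or in the nature of the data.

Related problems have been studied from several directions. Kernel methods
for Hamiltonian systems are developed in \cite{HOY,HMOV}, and error estimates
for curl-free and divergence-free interpolation can be found in
\cite{FW,SDL}. Drake, Fuselier, and Wright \cite{DFW} recover a potential
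from quasi-uniform samples of a vector field by shifting and blending local
potentials. Derivative data that supplement function values are considered in
\cite{HY,AS}. We are not aware of earlier work that determines the optimal
error for a multivariate Sobolev potential when only gradients are sampled
and the sampling sites are free.

In this paper, we determine this error on a cube, for $H\in W^{s,p}$ with
$s>1+2d/p$ and in every $L^q$ norm. Two exponents compete:
\[
\alpha=\frac{s}{2d}-\Big(\frac1p-\frac1q\Big)_+,\qquad
\beta=s-1-\frac{2d-1}{p}.
\]
The first is the classical exponent for function values \cite{NT}. The second
describes the integration of the gradient along a single curve. The best
deterministic worst-case error has order $K^{-\min\{\alpha,\beta\}}+\tau$ if
$\alpha\ne\beta$. If $\alpha=\beta$, the first term carries a logarithmic
factor, whose power we identify. For instance, with one degree of freedom, a
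Lipschitz vector field, and exact data, the optimal order is
$K^{-1}\log^2K$, whereas a uniform grid cannot give better than $K^{-1/2}$.
The lower bounds for exact data persist when the states are chosen adaptively
and whole trajectories are observed. For the root mean square criterion of
\cite{WQX}, with $p=q=2$ and arbitrary random choices of the states, the
optimal order is $K^{-s/(2d)}+\tau$ for every $s>d+1$. We also find the
optimal order for a class of flows without equilibria.

The main difficulty is the lower bound at $\alpha=\beta$. Given arbitrary
sites, we must build a Hamiltonian that has an equilibrium at each of them and
yet varies on about $\log K$ scales at once. The key observation is that each
site can effectively obstruct only a bounded number of scales. Several of our
tools are borrowed. Functions that vary although their gradient vanishes on a
large set go back to Whitney \cite{Wh}, and we use his extension operator
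\cite{St}. The reduction of an extension problem to $O(K)$ local terms is in
the spirit of \cite{CK,FK}. Dyadic trees, and a threshold of the same kind,
are familiar from branched transport \cite{Xia,Al}. Our local fit is that of
\cite{WQX}, and our final blending step follows \cite{DFW}.

\section{Preliminaries}\label{sec:setup}

This section fixes the class of systems, the data, and the error criteria.

\subsection{Hamiltonian Systems}

Let $m=2d$ and $D=[0,1]^m$. We study
\begin{equation}\label{eq:Ham}
\frac{dx}{dt}=\J^{-1}\nabla H(x),\qquad
\J=\begin{pmatrix}{\bf 0}_d&{\bf I}_d\\-{\bf I}_d&{\bf 0}_d\end{pmatrix}.
\end{equation}
Since \eqref{eq:Ham} does not see additive constants, errors are measured by
\[
\|f\|_*:=\inf_{a\in\R}\|f-a\|_{L^q(D)}.
\]
Throughout, $1\le p,q\le\infty$ and $s>1+m/p$, so that
$W^{s,p}(D)\subset C^1(D)$. Put $\nu=\lceil s\rceil-1$ and
$\sigma=s-m/p>1$. The two exponents can then be written as
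\begin{equation}\label{eq:exp}
\alpha=\frac{\sigma}{m}+\frac1{\max\{p,q\}},\qquad
\beta=\sigma-1+\frac1p .
\end{equation}
Positive constants $c,C,K_0$, and those implied by $\asymp$, depend only on
$m,s,p,q$. Cubes are closed and axis-parallel, $\lambda Q$ is the concentric
dilate of $Q$, and $|Q|$ is its volume.

Let $[f]_{t,\Omega}$ be the $W^{t,p}(\Omega)$ seminorm. For integer $t$ it is
the $L^p$ norm of the derivatives of order $t$. Otherwise it is the
Slobodeckij seminorm (the H\"older seminorm if $p=\infty$) of the derivatives
of order $\lfloor t\rfloor$. The individual derivatives are combined in
$\ell^p$. We abbreviate $[f]_\Omega=[f]_{s,\Omega}$.

We need three standard facts. If no point is interior to more than $M$ of the
cubes $B_i\subset\Omega$, then
\begin{equation}\label{F1}
\big\|([f]_{B_i})_i\big\|_{\ell^p}\le M^{1/p}[f]_\Omega .
\end{equation}
If no point lies in the supports of more than $M$ of the functions $g_i$, then
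\begin{equation}\label{F2}
\Big[\sum_i g_i\Big]_{t,\R^m}\le 2M\big\|([g_i]_{t,\R^m})_i\big\|_{\ell^p}.
\end{equation}
Both follow directly from the definitions. Finally, the Bramble--Hilbert
lemma (see \cite{DS} for fractional orders), the Sobolev embedding, and
scaling show that, on a cube $B$ of side $\delta$, there is a polynomial $\pi$
of degree at most $\nu$ with
\begin{equation}\label{F3}
\|\nabla(f-\pi)\|_{L^\infty(B)}\le C\delta^{\sigma-1}[f]_B .
\end{equation}

\subsection{Data and Problem Setup}

The unknown $H\in W^{s,p}(D)$ satisfies $[H]_D\le1$. A method selects at most
$K$ states $x_k\in D$, called sites, each of which may depend on the earlier
observations. It then returns a function $\tH$ by an arbitrary rule. We
consider two kinds of observations.

\subsubsection{Data Pairs}

As in \cite{WQX}, the method receives velocities $\dot x_k$ with
\[
|\dot x_k-\J^{-1}\nabla H(x_k)|\le\tau .
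\]
Let $e_K(\tau)$ be the infimum, over deterministic methods, of the supremum
of $\|H-\tH\|_*$ over $H$ and the velocity errors. For $p=q=2$, let
$e_K^{\rm ran}(\tau)$ be the infimum, over randomized methods, of
$\sup_H(\E\sup\|H-\tH\|_*^2)^{1/2}$, where the inner supremum is over the
velocity errors.

\subsubsection{Entire Trajectories}

Here the method receives the exact solution of \eqref{eq:Ham} through $x_k$
for as long as it stays in $D$ (any one solution, if there are several). The
corresponding deterministic minimax error is $e_K^{\rm traj}$. At an interior
site, the trajectory determines the data pair with $\tau=0$.

\section{The Main Method}\label{sec:method}

We shall show that the optimal deterministic order for exact data is
\begin{equation}\label{eq:rate}
\eps_K:=\begin{cases}
K^{-\min\{\alpha,\beta\}},&\alpha\neq\beta,\\
K^{-\alpha}(\log K)^{\alpha},&\alpha=\beta\ \mbox{ and }\ p<q<\infty,\\
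K^{-\alpha}(\log K)^{\alpha+1-1/p},
 &\alpha=\beta\ \mbox{ and }\ (q\le p\mbox{ or }q=\infty).
\end{cases}
\end{equation}
A local fit determines $H$ on a small cube only up to a constant. The method
below finds these constants by integrating the gradient along a densely
sampled tree.

\subsection{Algorithm}

For a cube $B\subset D$, let $Z(B)$ consist of the centers of its $\nu^m$
congruent subcubes. Given data pairs at $Z(B)$, choose
\begin{equation}\label{eq:LS}
P_B\in\mathop{\rm argmin}_{\deg P\le\nu}\ \sum_{x_k\in Z(B)}
|\J\dot x_k-\nabla P(x_k)|^2 .
\end{equation}
A polynomial of degree less than $\nu$ that vanishes on $Z(B)$ is zero, so
$P_B$ is unique up to a constant.

Let $\cQ_\ell$ be the family of dyadic subcubes of $D$ of side
$r_\ell=2^{-\ell}$, and let $\widehat Q$ denote the parent of $Q$. The
parameters are a depth $L\ge1$, positive integers $n_1,\dots,n_L$, and an
anchor $z_Q\in Q$ for each cube of level $0,\dots,L$.

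{\em Step 1.} For $Q\in\cQ_\ell$, $1\le\ell\le L$, join $z_{\widehat Q}$ to
$z_Q$ by the path $\Gamma_Q$ of $m$ segments that changes one coordinate at a
time. Divide $\widehat Q$ into cubic cells of side
$\delta_\ell=r_\ell/(4n_\ell)$. Let $\cB_Q$ be the set of cells that meet
$\Gamma_Q$, so that $\#\cB_Q\le Cn_\ell$. Compute $P_B$ for all $B\in\cB_Q$.

{\em Step 2.} Cut each segment of $\Gamma_Q$ at the grid hyperplanes
perpendicular to it, and assign each oriented piece $[y,y']$ to a cell
$B\in\cB_Q$ containing it. No cell receives more than $m$ pieces. Starting
from $v_D=0$, set
\[
v_Q=v_{\widehat Q}+\sum_{{\rm pieces\ of\ }\Gamma_Q}
\big(P_B(y')-P_B(y)\big).
\]

{\em Step 3.} For $Q\in\cQ_L$, choose a cube $B_Q\subset D$ of side $2r_L$
containing $2Q\cap D$. Take smooth functions $\zeta_Q\ge0$, supported in $2Q$,
whose sum is one on $D$. Return
\begin{equation}\label{eq:tH}
\tH=\sum_{Q\in\cQ_L}\zeta_Q\,\big(v_Q+P_{B_Q}-P_{B_Q}(z_Q)\big).
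\end{equation}

The function $\tH$ is smooth and depends linearly on the data. The learned
system $\dot x=\J^{-1}\nabla\tH(x)$ conserves it exactly. All sites are
interior to $D$, and their number is at most
\begin{equation}\label{eq:count}
C\sum_{\ell=1}^L2^{m\ell}n_\ell .
\end{equation}

\subsection{Analysis}

We first follow the propagation of local errors through the tree. We then
choose the parameters and show that the resulting order cannot be improved.

\subsubsection{Stability}

For $Q\in\cQ_\ell$, $1\le\ell\le L$, define
\[
a_Q=\big\|([H]_B)_{B\in\cB_Q}\big\|_{\ell^p},\qquad
A_\ell=\big\|(a_Q)_{Q\in\cQ_\ell}\big\|_{\ell^p},\qquad
G_\ell=r_\ell^\sigma\sum_{Q\in\cQ_\ell}a_Q\one_Q .
\]
By \eqref{F1}, $A_\ell\le C[H]_D$. Comparing the $\ell^q$ and $\ell^p$ norms of
a vector with $2^{m\ell}$ entries gives
\begin{equation}\label{eq:G}
\|G_\ell\|_{L^q}\le 2^{-m\ell\alpha}A_\ell .
\end{equation}

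\begin{lemma}\label{lem:stab}
For every choice of the parameters,
\[
\|H-\tH\|_*\le C\bigg(\Big\|\sum_{\ell=1}^Ln_\ell^{-\beta}G_\ell\Big\|_{L^q}
+2^{-mL\alpha}[H]_D+\tau\bigg).
\]
\end{lemma}

\begin{proof}
The map from $(\J\dot x_k)_k$ to $\nabla P_B$ is linear and reproduces
gradients of polynomials of degree at most $\nu$. By scaling, its norm from
$\ell^\infty$ to $L^\infty(B)$ is independent of $B$. Hence \eqref{F3} yields,
for a cube of side $\delta$,
\begin{equation}\label{eq:local}
\mathop{\rm osc}_B(H-P_B)\le C\big(\delta^\sigma[H]_B+\delta\tau\big).
\end{equation}
Put $E_Q=H(z_Q)-H(z_D)-v_Q$. Summing \eqref{eq:local} over the pieces of
$\Gamma_Q$ and applying H\"older's inequality, we get
\[
|E_Q-E_{\widehat Q}|
\le C\big(\delta_\ell^\sigma n_\ell^{1-1/p}a_Q+r_\ell\tau\big)
\le C\big(r_\ell^\sigma n_\ell^{-\beta}a_Q+r_\ell\tau\big).
\]
As $E_D=0$ and $\sum_{\ell\ge1} r_\ell=1$, it follows that
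\[
\sum_{Q\in\cQ_L}|E_Q|\one_Q\le
C\Big(\sum_{\ell=1}^L n_\ell^{-\beta}G_\ell+\tau\Big)\quad\mbox{a.e.}
\]
On $D$ we have $H-H(z_D)-\tH=\sum_{Q\in\cQ_L}\zeta_Q(E_Q+R_Q)$, where
$R_Q=(H-P_{B_Q})-(H-P_{B_Q})(z_Q)$. By \eqref{eq:local},
$|R_Q|\le C(r_L^\sigma[H]_{B_Q}+\tau)$ on $B_Q$. Jensen's inequality gives
$\|\sum\zeta_Qw_Q\|_{L^q(D)}\le C\|\sum w_Q\one_Q\|_{L^q}$ for any numbers
$w_Q$. The cubes $B_Q$ have bounded overlap, so the argument for \eqref{eq:G}
bounds the contribution of the $R_Q$ by $C(2^{-mL\alpha}[H]_D+\tau)$.
\end{proof}

\subsubsection{Error bound}

In the deterministic method, each anchor is the center of its cube.

\begin{theorem}\label{thm:upper}
For $K\ge K_0$, one can choose $L$ and $n_1,\dots,n_L$ so that the algorithm
uses at most $K$ sites and, for all $H\in W^{s,p}(D)$ and $\tau\ge0$,
\[
\|H-\tH\|_*\le C\big(\eps_K[H]_D+\tau\big).
\]
\end{theorem}

\begin{proof}
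First let $\alpha\ne\beta$. Fix $\gamma$ strictly between $1$ and
$\alpha/\beta$, and set
\begin{equation}\label{eq:n}
n_\ell=\begin{cases}
\lceil2^{m\gamma(L-\ell)}\rceil,&\alpha<\beta,\\
\lceil2^{m(L-\gamma\ell)}\rceil,&\alpha>\beta.
\end{cases}
\end{equation}
Summation of geometric series shows that
\[
\sum_{\ell=1}^L 2^{m\ell}n_\ell\le C2^{mL},\qquad
\sum_{\ell=1}^L n_\ell^{-\beta}2^{-m\ell\alpha}
\le C2^{-mL\min\{\alpha,\beta\}}.
\]
By \eqref{eq:count} we can take $2^{mL}\asymp K$, and the claim follows from
Lemma \ref{lem:stab} and \eqref{eq:G}.

Now let $\alpha=\beta$. Take $n_\ell=2^{m(L-\ell)}$. The number of sites is at
most $CL2^{mL}$, so we can take $2^{mL}\asymp K/\log K$. We claim that
\begin{equation}\label{eq:disj}
\big\|(A_\ell)_{\ell=1}^L\big\|_{\ell^p}\le C[H]_D .
\end{equation}
Let $j\le\ell-2$. Since $m\ge2$, every point of a path of level $j$ has a
coordinate in $2^{-j-1}{\mathbb Z}\subset 2r_\ell{\mathbb Z}$. On a path of
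level $\ell$, every coordinate is within $r_\ell/2$ of an odd multiple of
$r_\ell$. The two paths are therefore at least $r_\ell/2$ apart in the maximum
norm. As $\delta_j\le\delta_\ell\le r_\ell/4$, their cells have disjoint
interiors. Thus the cells of all levels together have bounded overlap, and
\eqref{F1} gives \eqref{eq:disj}.

By \eqref{eq:G}, \eqref{eq:disj}, and H\"older's inequality,
\[
\Big\|\sum_\ell n_\ell^{-\beta}G_\ell\Big\|_{L^q}
\le2^{-mL\alpha}\sum_\ell A_\ell\le C2^{-mL\alpha}L^{1-1/p}[H]_D .
\]
This settles the last case of \eqref{eq:rate}. If $p<q<\infty$, we have
\[
\sum_\ell n_\ell^{-\beta}G_\ell=2^{-mL\alpha}\sum_Qa_Q|Q|^{-1/q}\one_Q ,
\]
with $Q$ ranging over all levels. By \eqref{eq:disj}, it suffices to bound the
$L^q$ norm of the last sum by $C$ when $\sum_Q a_Q^p=1$. We use a standard
argument from nonlinear approximation (cf.\ \cite{DeV}). For a finite family
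$\cF$ of dyadic cubes, the sum $\sum_{Q\in\cF}|Q|^{-1/q}\one_Q$ is a.e.\ at
most $C$ times its largest term. Its $L^q$ norm is hence at most
$C(\#\cF)^{1/q}$. At most $2^{(j+1)p}$ cubes satisfy $2^{-j-1}<a_Q\le2^{-j}$,
and $\sum_{j\ge0}2^{-j}2^{(j+1)p/q}<\infty$.
\end{proof}

\subsubsection{Lower bound}

Call $f$ {\em invisible} on a finite set $X$ if
$f\in C_c^\infty((0,1)^m)$ and $f$ is constant in a neighborhood of each point
of $X$. The constants may differ from point to point. The next theorem is our
main construction.

\begin{theorem}\label{thm:lower}
Let $K\ge K_0$, and let $X_0\subset\R^m$ have at most $K$ points.
\begin{enumerate}
\item[\rm(i)] There is a function $f$, invisible on $X_0$, with
$[f]_{\R^m}\le1$ and $\|f\|_*\ge c\,\eps_K$.
\item[\rm(ii)] If distinct points of $X_0$ are at least $\delta$ apart, where
$0<\delta\le K^{-1/m}$, there is a function $f$, invisible on $X_0$, with
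$[f]_{\R^m}\le1$ and $\|f\|_*\ge cK^{-1/p}\delta^{\sigma-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The construction occupies Appendix \ref{app}.
\end{proof}

\begin{corollary}\label{cor:main}
For $K\ge K_0$ and $\tau\ge0$,
\[
e_K(\tau)\asymp\eps_K+\tau,\qquad e_K^{\rm traj}\asymp\eps_K .
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} gives the upper bounds. For the lower bounds, run a
given method on $H=0$ with exact data, and apply Theorem \ref{thm:lower}(i)
to the sites that it selects. For each of the smooth Hamiltonians $0,f,-f$,
all these sites are equilibria. By induction on $k$, the method selects the
same sites and receives the same observations in the three cases. Its common
output has error at least $\|f\|_*$ for $f$ or for $-f$. Likewise, the two
linear Hamiltonians with gradients $\pm(\tau,0,\dots,0)^\top$ have seminorm
zero, and both are compatible with the data $\dot x_k=0$. Thus
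$e_K(\tau)\ge c\tau$.
\end{proof}

\begin{remark}\label{rem:quasi}
For quasi-uniform sites, $\delta$ is a fixed multiple of $K^{-1/m}$. Theorem
\ref{thm:lower}{\rm(ii)} then bounds the worst-case error of every method
from below by a multiple of $K^{-(s-1)/m}$. On such sites, the order lost
through the Poincar\'e inequality cannot be regained. If $q\le p$, both
$\alpha$ and $\beta$ exceed $(s-1)/m$, so optimal sites must cluster.
\end{remark}

\begin{remark}\label{rem:dim}
When $\alpha\ne\beta$, the proofs of Theorems \ref{thm:upper} and
\ref{thm:lower} apply in every dimension $m\ge1$, even or odd, with gradient
values in place of $\J\dot x_k$ and the exponents given by \eqref{eq:exp}.
\end{remark}

\subsubsection{Randomized sites}

The estimates of \cite{WQX} concern the mean square $L^2$ error for a fixed
Hamiltonian. Under this criterion the threshold disappears.

\begin{theorem}\label{thm:ran}
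Let $p=q=2$ and $s>d+1$. For $K\ge K_0$ and $\tau\ge0$,
\[
e_K^{\rm ran}(\tau)\asymp K^{-s/(2d)}+\tau .
\]
\end{theorem}

\begin{proof}
Choose the anchors independently, with $z_Q$ uniform in $Q$. Along a segment
of $\Gamma_Q$, the $m-1$ fixed coordinates are independent and uniform on
intervals of length at least $r_\ell$. A given cell thus belongs to $\cB_Q$
with probability at most $mn_\ell^{-(m-1)}$, and \eqref{F1} gives
$\E A_\ell^2\le Cn_\ell^{-(m-1)}$. Since $\beta+(m-1)/2=s-1$, Lemma
\ref{lem:stab}, \eqref{eq:G}, and Minkowski's inequality bound the root mean
square error by
\[
C\Big(\sum_{\ell=1}^L n_\ell^{-(s-1)}2^{-m\ell\alpha}+2^{-mL\alpha}+\tau\Big).
\]
Here $s-1>s/m=\alpha$, because $s>2$. The first choice in \eqref{eq:n}, with
$s-1$ in place of $\beta$, proves the upper bound.

For the lower bound we use Bakhvalov's classical averaging argument; see
\cite{No}. Divide $D$ into $M$ cubes of side $r$, where $2K\le M\le CK$. Fix a
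nonzero $\psi\in C_c^\infty((0,1)^m)$ of mean zero, and let $\psi_i$ be its
translated and dilated copy on the $i$th cube. With independent uniform signs
$\xi_i$, put $H=cr^s\sum_i\xi_i\psi_i$. By \eqref{F2}, $[H]_D\le1$ if $c$ is
small. Each exact observation depends on at most one sign. Condition on the
randomness of the method and on the signs that it has queried. Then $\tH$ is
fixed, and at least $M/2$ signs remain uniform. The $\psi_i$ are orthogonal
to one another and to constants, so Bessel's inequality yields
\[
\E\|H-\tH\|_*^2\ge\tfrac12Mc^2r^{2s+m}\|\psi\|_{L^2}^2\asymp K^{-2s/m}.
\]
The term $\tau$ is obtained as in Corollary \ref{cor:main}.
\end{proof}

\section{Examples}\label{sec:examples}

We now work out three classes of systems, all with exact data.

\subsubsection*{Example 1: Hilbert--Sobolev Hamiltonians}

For $p=q=2$, the equality $\alpha=\beta$ holds at $s=d+2d/(2d-1)$. With one
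degree of freedom,
\[
e_K(0)\asymp e_K^{\rm traj}\asymp\begin{cases}
K^{-(s-3/2)},&2<s<3,\\
K^{-3/2}\log^2K,&s=3,\\
K^{-s/2},&s>3.
\end{cases}
\]
By Theorem \ref{thm:ran}, randomization improves the order exactly when
$2<s\le3$.

\subsubsection*{Example 2: Lipschitz vector fields in the plane}

For $p=\infty$ the threshold is $s=m/(m-1)$. Planar systems with a Lipschitz
vector field ($d=1$, $s=2$) lie exactly on it. For every $q$, their optimal
deterministic error has order $K^{-1}\log^2K$, while quasi-uniform sites give
at best $K^{-1/2}$. The case $q=\infty$ also controls the true energy along a
trajectory $\widetilde x$ of the learned system. Since $\tH$ is conserved,
\[
|H(\widetilde x(t))-H(\widetilde x(0))|\le2\|H-\tH\|_*\le CK^{-1}\log^2K
\]
whenever $\widetilde x(0),\widetilde x(t)\in D$, however large $t$ is.

\subsubsection*{Example 3: Flows without equilibria}

The lower bound for $e_K^{\rm traj}$ uses stationary trajectories. When these
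are excluded, our results still apply on a transversal section. In this
example, $y_1,\dots,y_m$ denote the coordinates of $y\in\R^m$. For $s\ge2$,
let
\[
{\mathcal T}=\Big\{H(y)=y_d+g(y):\ \|g\|_{W^{s,\infty}(\R^m)}\le1,\
\sup|\nabla g|\le\tfrac14\Big\}.
\]
The vector fields of this class are uniformly Lipschitz and lie within $1/4$
of the last coordinate vector.

\begin{theorem}\label{thm:flow}
Let $s\ge2$ and $K\ge K_0$. Consider deterministic methods that observe $K$
entire trajectories in $\R^m$, with adaptively chosen initial states. Their
minimax error $\|H-\tH\|_*$ over ${\mathcal T}$ has order
\[
\eta_K=K^{-(s-1)}\quad\mbox{if }d=1,\qquad
\eta_K=K^{-s/(2d-1)}\quad\mbox{if }d\ge2 .
\]
\end{theorem}

\begin{proof}
In dimension $m-1$ with $p=\infty$, we have $\alpha\ne\beta$ and
$\eps_K=\eta_K$. Remark \ref{rem:dim} therefore applies.

For the lower bound, run the method on $H=y_d$, whose trajectories are lines
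parallel to the last axis. Delete the last coordinate of each selected state,
and take $f$ from Theorem \ref{thm:lower}(i) in dimension $m-1$. Since $f$ is
supported in the unit cube, its full norm is at most $C$. Hence
$y_d\pm cf(y_1,\dots,y_{m-1})\in{\mathcal T}$ for small $c$. Both Hamiltonians
produce the observed lines, so the error is at least $c\eta_K$.

For the upper bound, place the initial states on
$\Sigma=[-1,2]^{m-1}\times\{0\}$, at the rescaled sites of Theorem
\ref{thm:upper}. Return any $\tH\in{\mathcal T}$ that produces the observed
trajectories. The gradient of $H-\tH$ vanishes on them. Apply Theorem
\ref{thm:upper} to the restriction of $H-\tH$ to $\Sigma$, for which the
algorithm returns zero. We obtain a constant $a$ such that $F=H-\tH-a$
satisfies $|F|\le C\eta_K$ on $\Sigma$. As $F$ is constant on each observed
trajectory, the same bound holds on their union $Y$.

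Put $h=K^{-1/(m-1)}$. By Step 3, every point of $\Sigma$ is within $Ch$ of a
site. The backward trajectory from any point of $D$ reaches $\Sigma$ within
time $4/3$. By Gr\"onwall's inequality, every point of $D$ is thus within
$C_1h$ of $Y$. Let $B\subset D$ be a cube of side $\lambda h$, where
$\lambda\ge2C_1$. Let $\pi$ be the Taylor polynomial of $F$ of degree $\nu$ at
its center, so that $|F-\pi|\le C(\lambda h)^s$ on $2B$. Then
\[
\max_B|\pi|\le C\eta_K+C(\lambda h)^s+C_1h\max_{2B}|\nabla\pi|,\qquad
\max_{2B}|\nabla\pi|\le\frac{C}{\lambda h}\max_B|\pi| .
\]
For a sufficiently large fixed $\lambda$, the gradient term can be absorbed.
Such cubes cover $D$ and $h^s\le\eta_K$, so $|F|\le C\eta_K$ on $D$.
\end{proof}

\section{Conclusion}\label{sec:conclusions}

For Hamiltonians in $W^{s,p}$ on a cube, with $s>1+2d/p$, we have found the
optimal deterministic order of recovery from data pairs and from entire
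trajectories. For $q\le p$, the order lost through the Poincar\'e inequality
is unavoidable on quasi-uniform sites. Deterministic sites can regain all of
it exactly when $\alpha<\beta$. Bounded velocity errors contribute a term of
order $\tau$, with no factor that grows with the size of the approximation
space. Our upper bounds require the freedom to choose the states. We have not
determined the optimal expected error for i.i.d.\ states.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app}

We attach a ball to each site and show that a function can be made invisible
at a cost determined by its oscillations on these balls. We then construct
bumps of small cost and add them across scales.

Points of $X_0$ outside $D$ impose no condition and are discarded. Put
$h=K^{-1/m}$, and take $K_0$ so large that $h\le128^{-2}$. Enlarge $X_0$ by
repeatedly adding a point of $D$ at distance at least $h$ from all current
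points, until this is impossible. The resulting set $X$ has $N\le CK$ points,
and ${\rm dist}(y,X)<h$ for all $y\in D$.

We use the farthest-point ordering \cite{Go}. Choose $x_1\in X$ arbitrarily,
and let $x_k\in X$ maximize the distance to $\{x_1,\dots,x_{k-1}\}$. Call this
distance $\rho_k$, and put $\rho_1=\infty$. The sequence $\rho_k$ is
nonincreasing. For $t>0$, the set $X(t)=\{x_k:\rho_k\ge t\}$ is $t$-separated,
and every point of $X$ is within distance $t$ of it. For $k\ge2$, let $U_k$ be
the closed ball of radius $49\rho_k$ about $x_k$.

\begin{lemma}\label{lem:flat}
Let $u:\R^m\to\R$ be bounded and vanish outside $[10h,1-10h]^m$. There is a
function $f$, invisible on $X$, such that
\[
[f]_{\R^m}\le C\Big\|\big(\rho_k^{-\sigma}\mathop{\rm osc}_{U_k}u\big)_{k=2}^N
\Big\|_{\ell^p}.
\]
Moreover, for $y\in D$, $f(y)$ is a convex combination of values of $u$ at
points within distance $8h$ of $y$.
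\end{lemma}

\begin{proof}
Take a Whitney decomposition of $\R^m\setminus X$ \cite[Chap.~VI, \S1]{St}.
Its cubes $W$ have disjoint interiors, and their diameters $d_W$ satisfy
$d_W\le{\rm dist}(W,X)\le4d_W$. The cubes $W^*=\frac98W$ have bounded overlap.
They support a smooth nonnegative partition of unity $\varphi_W$ on
$\R^m\setminus X$, whose derivatives of order $j$ are bounded by
$C_jd_W^{-j}$.

Choose $x_W\in X(d_W)$ with ${\rm dist}(x_W,W)\le5d_W$. For $y\in W^*$,
\begin{equation}\label{eq:W}
\tfrac{15}{16}d_W\le{\rm dist}(y,X)\le\tfrac{81}{16}d_W,\qquad
|y-x_W|\le7d_W .
\end{equation}
Set $u_W=u(x_W)$ if $W^*$ meets $D$, and $u_W=0$ otherwise. Define
$f=\sum_Wu_W\varphi_W$ off $X$ and $f=u$ on $X$.

If $W^*$ meets $D$, then $d_W\le16h/15$, so $W^*$ lies within distance $8h$ of
$x_W$. This proves the assertion about convex combinations. It also shows
that $W^*\subset[2h,1-2h]^m$ whenever $u_W\ne0$. If $y$ is sufficiently close
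to $x_k$, then \eqref{eq:W} forces $x_W=x_k$ for every $W^*\ni y$. Hence
$f=u(x_k)$ near $x_k$, both sides being zero if $x_k\in\partial D$. Thus $f$ is
invisible on $X$.

Off $X$, we have
\begin{equation}\label{eq:grad}
\nabla f=\sum_{W,V}(u_V-u_W)\,\varphi_W\nabla\varphi_V .
\end{equation}
Consider a nonzero term. Then $W^*$ and $V^*$ intersect and one of them lies
in $D$, so both meet $D$. Consequently $u_V-u_W=u(x_V)-u(x_W)$, and
$\{x_W,x_V\}=\{x_i,x_k\}$ for some $i<k$. By \eqref{eq:W}, the two diameters
differ by a factor of at most $6$, and
\[
\min\{d_W,d_V\}\le\rho_k\le|x_i-x_k|\le7(d_W+d_V)\le49\min\{d_W,d_V\}.
\]
Therefore $x_i\in U_k$. In addition, both cubes have diameter in
$[\rho_k/49,6\rho_k]$ and lie within distance $C\rho_k$ of $x_k$. Each index
$k$ thus arises from at most $C$ pairs $(W,V)$. By scaling,
$[\varphi_W\nabla\varphi_V]_{s-1,\R^m}\le C\rho_k^{-\sigma}$. The terms of
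\eqref{eq:grad} have bounded overlap and vanish near $X$, so \eqref{F2} with
$t=s-1$ completes the proof.
\end{proof}

Let $\chi(t)=\min\{t,t^{1-\sigma}\}\le1$ for $t>0$. For a dyadic cube
$Q\subset D$ of side $r$ and a real number $n\ge1$, define the load
\[
\Lambda(Q,n)=\sum_{k\ge2:\ \rho_k\le r,\ U_k\cap Q\ne\emptyset}
\chi(n\rho_k/r).
\]
We say that $Q$ is {\em $n$-clear} if $\Lambda(Q,n)\le n/2000$. Note that a
site contributes little unless $\rho_k$ is comparable to $r/n$. Let $Q^-$ and
$Q^+$ be the balls concentric with $Q$ of radii $r/16$ and $5r/16$.

\begin{lemma}\label{lem:bump}
Let $\cF$ be a finite family of dyadic subcubes of $D$. Suppose that each
$Q\in\cF$ has side $r_Q\ge128h$ and is $n_Q$-clear. Then there is a function
$f$, invisible on $X$ and zero outside $\bigcup_{Q\in\cF}Q^+$, such that
\[
f\ge\sum_{Q\in\cF}\one_{Q^-},\qquad
[f]_{\R^m}\le C\big\|(r_Q^{-\sigma}n_Q^\beta)_{Q\in\cF}\big\|_{\ell^p}.
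\]
\end{lemma}

\begin{proof}
Fix $Q\in\cF$ with center $z$, and write $r=r_Q$ and $n=n_Q$. Call a ball
$U_k$ that meets $Q$ small if $\rho_k<r/n$, and large otherwise. The small
balls have total diameter at most $98(r/n)\Lambda(Q,n)\le r/20$. Remove from
$[r/8,r/4]$ the intervals $\{|y-z|:y\in U_k\}$ belonging to the small balls.
The remaining set $I$ has measure at least $r/8-r/20\ge r/16$. Define
\[
u_Q(y)=\frac{\big|I\cap[\,|y-z|,\infty)\big|}{|I|}.
\]
This function is nonnegative and $(16/r)$-Lipschitz. It equals $1$ for
$|y-z|\le r/8$ and $0$ for $|y-z|\ge r/4$. It is constant on every $U_k$ that
is small or misses $Q$.

Put $b_k(Q)=\rho_k^{1-\sigma}/r$ if $U_k$ is a large ball meeting $Q$, and
$b_k(Q)=0$ otherwise. In the first case,
$b_k(Q)=r^{-\sigma}n^{\sigma-1}\chi(n\rho_k/r)$. The balls with $\rho_k\le r$
contribute at most $n$ to the sum of these values of $\chi$. For $j\ge0$, the
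separation of $X(2^jr)$ shows that at most $C$ balls with
$2^jr<\rho_k\le2^{j+1}r$ meet $Q$. Each contributes at most
$2^{-j(\sigma-1)}$. The whole sum is therefore at most $Cn$. Since $\chi\le1$,
\begin{equation}\label{eq:b}
\big\|(b_k(Q))_k\big\|_{\ell^p}\le Cr^{-\sigma}n^{\sigma-1+1/p}
=Cr^{-\sigma}n^\beta .
\end{equation}

Now let $u=\sum_{Q\in\cF}u_Q$, and fix $k$. The functions $u_Q$ with a common
side $r$ have disjoint supports, so their sum is $(16/r)$-Lipschitz. This sum
is constant on $U_k$ unless $b_k(Q)\ne0$ for some $Q\in\cF$ of side $r$. In
that case its oscillation is at most $C\rho_k/r$. The sides are powers of two,
so the smallest such side dominates the total, and
\[
\rho_k^{-\sigma}\mathop{\rm osc}_{U_k}u\le C\max_{Q\in\cF}b_k(Q).
\]
Apply Lemma \ref{lem:flat} to $u$. The seminorm bound follows from
\eqref{eq:b}, and the pointwise assertions follow from $8h\le r_Q/16$.
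\end{proof}

We can now prove the theorem. Each function $f$ below vanishes on a subset of
$D$ of measure at least $1/4$. This gives $|a|\le4\|f-a\|_{L^q(D)}$ for every
constant $a$, and hence $\|f\|_*\ge\|f\|_{L^q}/5$. After normalization, it
suffices to bound
\[
{\mathcal R}(f):=\|f\|_{L^q}/[f]_{\R^m}
\]
from below for a function $f$ that is invisible on $X_0$.

\medskip
{\em Part {\rm(i)} for $\alpha<\beta$.}
Divide $D$ into between $2K$ and $CK$ congruent cubes, of side $r\asymp h$. At
least $K$ of them have no point of $X_0$ in their interior. If $q\le p$, put a
dilated copy of a fixed smooth bump inside $K$ such cubes. By \eqref{F2},
${\mathcal R}(f)\ge cr^\sigma K^{-1/p}$. If $q>p$, a single bump gives
${\mathcal R}(f)\ge cr^{\sigma+m/q}$. Both bounds have order $K^{-\alpha}$.

\medskip
{\em Part {\rm(i)} for $\alpha>\beta$.}
Since $\chi\le1$, the cube $D$ is $(2000N)$-clear. Lemma \ref{lem:bump} with
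$\cF=\{D\}$ gives ${\mathcal R}(f)\ge cK^{-\beta}$.

\medskip
{\em Part {\rm(i)} for $\alpha=\beta$.}
Here we use $m\ge2$. With a constant $A\ge1$ to be fixed, set
\[
L=\Big\lfloor\frac{\log_2K}{2m}\Big\rfloor,\qquad T=\frac{AK}{L},\qquad
n_Q=T|Q|\quad\mbox{for }Q\in\cQ_1\cup\dots\cup\cQ_L .
\]
For these cubes, $r_Q\ge\sqrt h\ge128h$ and $n_Q\ge\sqrt K/L\ge1$. At level
$\ell$ we have $n_Q/r_Q=T2^{-(m-1)\ell}$, and a ball $U_k$ with
$\rho_k\le r_\ell$ meets at most $C$ cubes. The sum of $\chi$ along a geometric
progression of ratio $2^{m-1}$ is bounded independently of its first term.
Therefore
\begin{equation}\label{eq:load}
\sum_{\ell=1}^L\sum_{Q\in\cQ_\ell}\Lambda(Q,n_Q)
\le C\sum_{k=2}^N\sum_{\ell=1}^L\chi\big(\rho_kT2^{-(m-1)\ell}\big)\le C_0K,
\end{equation}
where $C_0$ does not depend on $A$.

A cube that is not $n_Q$-clear has load greater than $T|Q|/2000$. By
\eqref{eq:load}, the volumes of all such cubes sum to at most $2000C_0L/A$. Fix
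$A$ so that this is at most $L/4$. Let $\cG$ consist of the $n_Q$-clear cubes of
levels $1,\dots,L$ contained in $[0,\frac12]\times[0,1]^{m-1}$. Then
\[
\frac L4\le\sum_{Q\in\cG}|Q|\le L,\qquad
\int_D\sum_{Q\in\cG}\one_{Q^-}\ge cL .
\]
Moreover, \eqref{eq:exp} and $\alpha=\beta$ give
$r_Q^{-\sigma}n_Q^\beta=T^\alpha|Q|^{1/\max\{p,q\}}$. We apply Lemma
\ref{lem:bump} to a subfamily $\cF$ of $\cG$.
\begin{itemize}
\item If $q\le p$, take $\cF=\cG$. Then $[f]_{\R^m}\le CT^\alpha L^{1/p}$ and
$\|f\|_{L^q}\ge\|f\|_{L^1}\ge cL$.
\item If $q=\infty$, choose a point that lies in $Q^-$ for at least $cL$ cubes
$Q\in\cG$, and let $\cF$ consist of these cubes. There is at most one at each
level. Thus $[f]_{\R^m}\le CT^\alpha L^{1/p}$ and $\|f\|_{L^\infty}\ge cL$.
\item If $p<q<\infty$, let $\cF$ consist of one cube $Q\in\cG$. Then
$[f]_{\R^m}\le CT^\alpha|Q|^{1/q}$ and $\|f\|_{L^q}\ge c|Q|^{1/q}$.
\end{itemize}
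Since $T\asymp K/\log K$ and $L\asymp\log K$, each case gives
${\mathcal R}(f)\ge c\,\eps_K$.

\medskip
{\em Part {\rm(ii)}.}
As $\delta\le h$, the enlarged set $X$ is still $\delta$-separated, so
$\rho_k\ge\delta$ for all $k$. Fix a Lipschitz function $u$ that equals $1$
within distance $1/8$ of the center of $D$ and vanishes beyond distance $1/4$.
Lemma \ref{lem:flat} provides $f$ with $f=1$ on $D^-$, $f=0$ outside $D^+$, and
\[
[f]_{\R^m}\le C\big\|(\rho_k^{1-\sigma})_{k=2}^N\big\|_{\ell^p}
\le CK^{1/p}\delta^{1-\sigma}.
\]
Hence ${\mathcal R}(f)\ge cK^{-1/p}\delta^{\sigma-1}$, and Theorem
\ref{thm:lower} is proved.

\end{document}
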